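\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\d{\,\mathrm d}

\begin{document}
\title{Moment-Based Tail Index Estimation:\\ How Many Moments Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the extreme value index $\gamma>0$ can be estimated from $d$ sample moments $\sum_i X_i^{p}$ of $N$ i.i.d.\ observations in Hall's class, when the orders $p$ and the estimator are chosen in the best way. For every fixed $d$ the optimal rate is $1/\ln N$. A polynomial rate is possible if and only if $d$ is at least of order $\ln N$. The minimax rate of the complete sample can be attained from moments alone, and the number of moments necessary and sufficient for this is of order $\ln N\,\ln\ln N$. We also describe the transition between these regimes. The lower bounds apply to arbitrary functions of the moments and extend to moments and maxima of blocks. If only integer orders are used, a polynomial rate requires a number of moments that grows like a power of $N$.
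\end{abstract}

\section{Introduction and main results}

Consider i.i.d.\ random variables $X_1,\dots,X_N\ge1$ whose distribution function $F$ has a regularly varying tail with tail index $\alpha$, so that the extreme value index is $\gamma=1/\alpha$. For real $p$ we call
$$T_p=\sum_{i=1}^N X_i^p$$
the sample moment of order $p$. Moments involve no threshold, they are updated by one addition, and the moments of two samples are merged by adding them. This is why they serve as summaries of large data sets \cite{Gan}.

Meerschaert and Scheffler \cite{MS} estimated $\gamma$ from the growth of the sample variance. For $\gamma>1/2$ their estimator is essentially $\ln T_2/(2\ln N)$, and its error is of order $1/\ln N$. Politis \cite{Pol} and McElroy and Politis \cite{MP} computed the second moment on many subsamples, and the block estimator SRCEN of \cite{MP} converges at a polynomial rate. Markovich and Vai\v{c}iulis \cite{MV} proved its asymptotic normality, introduced a counterpart with maxima in place of sums, and pointed out that both can be computed on-line. Moments of several orders are combined in \cite{GJLT}.

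These works leave a basic question open. Is the logarithmic rate a defect of particular formulas, or do the moments not contain more information? In particular, are blocks unavoidable, and can moments compete with the upper order statistics? The optimal rate for unrestricted estimators is known from Hall and Welsh \cite{HW}; see also \cite{Drees,Novak,CK}. We know of no sharper lower bound for estimators restricted to moments, and of no estimator that attains the optimal rate from a small number of them. This paper gives both.

We work in Hall's class. Fix $0<\alpha_1<\alpha_2$, $A_0>1$, $D>0$ and $\beta>0$. Let $\mathcal H$ be the set of distribution functions $F$ on $[1,\infty)$ such that
\begin{equation}\label{hall}
|1-F(x)-Ax^{-\alpha}|\le Dx^{-\alpha(1+\beta)},\qquad x\ge1,
\end{equation}
for some $\alpha\in[\alpha_1,\alpha_2]$ and $A\in[1/A_0,A_0]$. The second order parameter is $\rho=-\beta$. The minimax rate for the complete sample is
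$$r_N=N^{-\kappa},\qquad \kappa=\frac{\beta}{1+2\beta}.$$

Our estimators use moments of small fractional orders $h,2h,\dots,dh$, where $h=\ln^{-3}N$. Put $Z_i=(X_i^h-1)/h$. The sample mean of any polynomial in $Z_i$ of degree at most $d$ is a linear function of $T_h,\dots,T_{dh}$. The simplest of the estimators is
\begin{equation}\label{simple}
\tilde\alpha_k=kh+k\,\frac{\sum_i Z_i^{k-1}}{\sum_i Z_i^{k}},\qquad 2\le k\le d .
\end{equation}
It converges at a polynomial rate when $k$ is a small multiple of $\ln N$. The rate-optimal estimator, defined in (\ref{refined}) below, replaces the two powers in (\ref{simple}) by two other polynomials.

Fix $P\ge2\alpha_2$. Let $\delta(N,d)$ be the infimum of those $\delta>0$ for which there are orders $p_1,\dots,p_d\in[-P,P]$ and a measurable function $\hat\gamma$ of $(T_{p_1},\dots,T_{p_d})$ with
$$\sup_{F\in\mathcal H}\P_F(|\hat\gamma-\gamma|>\delta)\le1/5 .$$
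The orders may depend on $N$, $d$ and the constants of the class.

\begin{theorem}\label{thm1}
There are constants $c,C>0$, depending only on $\mathcal H$ and $P$, such that the following holds for all large $N$.

(i) If $1\le d\le\ln\ln N$, then
$$\frac{e^{-Cd}}{\ln N}\le\delta(N,d)\le\frac C{\ln N}.$$

(ii) If $d\ge\ln\ln N$, then
$$c\,N^{-\kappa\,(1-e^{-Cd/\ln N})}\le\delta(N,d)\le C\,N^{-\kappa\,(1-e^{-cd/\ln N})}.$$
\end{theorem}

Thus, for a sequence $d=d(N)$:
\begin{itemize}
\item if $d$ is bounded, then $\delta(N,d)$ is of exact order $1/\ln N$;
\item $\delta(N,d)=O(N^{-\epsilon})$ for some $\epsilon>0$ if and only if $\liminf d/\ln N>0$;
\item $\delta(N,d)=N^{-\kappa+o(1)}$ if and only if $d/\ln N\to\infty$;
\item $\delta(N,d)=O(r_N)$ if $d/(\ln N\ln\ln N)$ stays above a large constant, while $\delta(N,d)/r_N\to\infty$ if it stays below a small one.
\end{itemize}

The lower bounds hold for richer data. Let $N=nm$ and cut the sample into $n$ blocks of length $m$. The \emph{block summary} consists of the moments of orders $p_1,\dots,p_d\in\mathbb R$ and the maximum of each block. Put
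$$\Lambda=n+d+\max_j|p_j| .$$

\begin{theorem}\label{thm2}
There are constants $c,C>0$, depending only on $\mathcal H$, such that for all large $N$, all $n,d,p_1,\dots,p_d$ and every measurable function $\hat\gamma$ of the block summary,
$$\sup_{F\in\mathcal H}\P_F(|\hat\gamma-\gamma|>\delta)\ge1/4$$
in each of the following cases:

(i) $\delta=e^{-Cd}\Lambda^{-C}/\ln N$;

(ii) $\delta=c\,r_N\exp\{c\,e^{-Cd/\ln N}\ln N\}$, provided that $\Lambda\le N^c$;

(iii) $\delta=\Lambda^{-C}/\ln N$, provided that all $p_j$ are positive integers.
\end{theorem}

The factor $\ln\ln N$ arises as follows. A linear combination of moments is the sample sum of an exponential sum in $\ln X$. To achieve the rate $r_N$, this function has to decay exponentially, relative to a suitable weight, on both sides of the optimal threshold, over a range of length proportional to $\ln N$. Each of the $\asymp\ln\ln N$ dyadic scales in that range costs $\asymp\ln N$ terms. For algebraic polynomials this phenomenon is due to Ivanov and Totik \cite{IT}; we need it for arbitrary real exponents (Lemma \ref{lem2}). We then show that nonlinear functions of the moments do no better, although the moments may have infinite mean and may be almost collinear (Lemma \ref{lem4}). Two general ideas are borrowed: the duality between moment matching and approximation, as in \cite{LNS}, and the splitting off of a smooth component to bound total variation, as in \cite{BC}.

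Section 2 compares the results with known estimators. Section 3 contains the proofs.

\section{Comparison}

\emph{Estimators from the whole sample.} Theorem \ref{thm1}(i) shows that the rate of the Meerschaert--Scheffler estimator cannot be improved by any function of finitely many sample moments of bounded orders. By Theorem \ref{thm2}(i), adding the sample maximum does not help.

\emph{Block estimators.} SRCEN and the maxima estimator of \cite{MV} are functions of the block summary with $d=1$ and $p_1=2$. For bounded orders, Theorem \ref{thm2}(i) shows that a polynomial rate forces
$$d+\ln n\ge c\ln N .$$
So one needs either polynomially many blocks, as in \cite{MP,MV}, or logarithmically many orders, as in (\ref{simple}). For $\beta<1$, condition (\ref{hall}) is of the same type as the second order condition in \cite{MV}. The optimized root mean squared error obtained there has order $N^{-\beta/(2+2\beta)}/\ln N$. Our estimator has a better polynomial rate once $d$ is a large enough multiple of $\ln N$, and it keeps the recursive updating. Theorem \ref{thm2}(ii) adds that even $N^{c}$ blocks, for small $c$, do not reduce the order of the number of moments needed for the rate $r_N$.

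\emph{Threshold estimators.} Hill's estimator \cite{Hill} attains $r_N$ from about $N^{2\kappa}$ upper order statistics. The estimator of Carpentier and Kim \cite{CK} needs only $O(\ln N)$ exceedance counts. Moments therefore cost a factor of order $\ln\ln N$ more than these counts. The moment estimator of \cite{DEH} uses moments of the excesses over a high threshold, so our lower bounds do not concern it.

\emph{Integer orders.} By Theorem \ref{thm2}(iii), the ordinary moments $T_1,\dots,T_d$ give only a logarithmic rate as long as $d$ is at most a power of $\ln N$. They give no polynomial rate if $d=N^{o(1)}$. Fractional orders reduce the required number from a power of $N$ to $\ln N$.

\emph{Limitations.} The constants $c$ and $C$ in Theorem \ref{thm1} do not match, and the lower bounds deteriorate for orders as large as a power of $N$. The rate-optimal estimator uses $\beta$. It also forms ill-conditioned linear combinations of the moments, and we make no claim about its numerical behaviour.

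\section{Proofs}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathcal H$ and may change from line to line. An \emph{exponential sum with $d$ terms} is a function $g(t)=\sum_{j=1}^d a_je^{q_jt}$ with real $a_j$ and $q_j$. We use the Markov-type inequality of Benko, Erd\'elyi and Szabados \cite{BES}: with an absolute constant $C$,
\begin{equation}\label{markov}
\max_{[0,1]}|g'|\le C\Big(d^2+\sum_j|q_j|\Big)\max_{[0,1]}|g| .
\end{equation}
We start with three lemmas from approximation theory. The first two are uniform in the exponents.

\begin{lemma}\label{lem1}
There is an absolute constant $C$ such that every exponential sum with $d$ terms satisfies $|g(z)|\le C^d\max_{[-L,L]}|g|$ for all $L>0$ and all complex $z$ with $|z|\le L/3$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem1}.} By rescaling, let $L=3d$ and $|z|\le d$. It suffices to find numbers $c_k$, $|k|\le3d$, with $\sum|c_k|\le C^d$ and $e^{zq_j}=\sum_kc_ke^{kq_j}$ for all $j$, because then $g(z)=\sum_kc_kg(k)$.

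Write $e^{zq}=E_0+(e^q-e^{-q})E_1$, where $E_0=\cosh(zq)$ and $E_1=\sinh(zq)/(2\sinh q)$. These are even analytic functions of $q$ in the strip $|\mathrm{Im}\,q|<\pi/2$. Hence they are analytic functions of $s=2\cosh q$ in the half-plane $\mathrm{Re}\,s>0$. Since $e^{|\mathrm{Re}\,q|}\le1+|s|$, we have $|E_i(s)|\le C^d(1+|s|)^d$.

Put $f_i(v)=v^{2d}E_i(1/v)$. For $0<v\le1/2$ we have $|f_i|\le C^dv^d$ on the disc with centre $v$ and radius $v/2$. Cauchy's estimate gives $|f_i^{(k)}(v)|/k!\le C^d$ for $k\le d$. So all divided differences of $f_i$ at the points $v_j=1/(2\cosh q_j)\in(0,1/2]$ are at most $C^d$ in modulus. By Newton's formula, the polynomial $P_i$ of degree less than $d$ that interpolates $f_i$ at these points has coefficients whose moduli sum to at most $C^d$. The polynomial $s^{2d}P_i(1/s)$ has degree at most $2d$ and agrees with $E_i$ at $s=2\cosh q_j$. Substituting $s=e^q+e^{-q}$ yields the required $c_k$. \hfill$\square$

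\begin{lemma}\label{lem2}
For every $a>0$ there is $C_a$ such that, for $L\ge2$ and $w=L\exp\{-C_a(1+d/L)\}$, every exponential sum with $d$ terms satisfies
$$\int_{-L}^L|t|\,|g(t)|\d t\le C_ae^{-aw/4}\int_{-L}^Le^{a|t|}|g(t)|\d t .$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem2}.} We first prove the implication
\begin{equation}\label{impl}
|g(t)|\le e^{-a|t|}\ \text{ for }|t|\le L-1\quad\Longrightarrow\quad|g(t)|\le e^{-aw/3}\ \text{ for }|t|\le w .
\end{equation}
Put $R=(L-1)/3$. By Lemma \ref{lem1}, $\ln|g(z)|\le Cd$ for $|z|\le R$. In the half-disc $|z|<R$, $z=x+iy$, $y>0$, consider the bounded harmonic functions
$$U(z)=\frac2\pi\Big(x\arctan\frac xy+y\ln\frac R{|z|}\Big),\qquad\omega(z)=\frac2\pi\arg\frac{R+z}{R-z}.$$
On the diameter, $U=|x|$ and $\omega=0$. On the arc, $U\le R$ and $\omega=1$. The maximum principle gives
$$\ln|g|\le-aU+(Cd+aR)\,\omega .$$
Moreover, $\omega(z)\le2y/R$ for $|z|\le R/2$. If $C_a$ is large, then $\ln(R/w)\ge1+\pi(Cd/R+a)/a$. Therefore, on the upper half of the circle $|z|=w$,
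$$\ln|g(z)|\le-\frac{2a}\pi\Big(x\arctan\frac xy+y\Big)\le-\frac a2\max(|x|,y)\le-\frac{aw}3 .$$
The same bound holds on the lower half, since $g$ is real on the real axis. The maximum principle in the disc $|z|\le w$ proves (\ref{impl}).

Now let $\int_{-L}^Le^{a|t|}|g|=1$ and fix $t_0\in[-w,w]$. The function
$$g_1(t)=e^{-a}\int_0^1g(t+s)\,\mathrm{sign}\,g(t_0+s)\d s$$
is an exponential sum with the same exponents, and it satisfies the hypothesis of (\ref{impl}). Evaluating it at $t_0$ gives $\int_{t_0}^{t_0+1}|g|\le e^ae^{-aw/3}$. Consequently
$$\int_{-L}^L|t||g|\le w(2w+1)e^ae^{-aw/3}+\sup_{t\ge w}te^{-at},$$
and the right side is at most $C_ae^{-aw/4}$. \hfill$\square$

\medskip
The next lemma is a converse for polynomials. Results of this type are in \cite{IT}. The short proof below uses the amplification device of \cite{DGJSV}.

\begin{lemma}\label{lem3}
Let $B\ge1$ and $1\le w\le\ell$. There is a polynomial $Q$ of degree at most $CB\ell(1+\ln(\ell/w))$, with $C$ absolute, such that
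$$0\le Q(t)\le e^{B(w-|t|)}\quad(|t|\le\ell),\qquad Q(t)\ge1/2\quad(|t|\le1/2).$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem3}.} Let $s$ run through those of the numbers $w,2w,4w,\dots$ that do not exceed $\ell$. By Jackson's theorem there is a polynomial $J_s$ of degree at most $C\ell/s$ that maps $[-\ell,\ell]$ into $[0,1]$, with $J_s\ge3/4$ for $|t|\le s/2$ and $J_s\le1/4$ for $s\le|t|\le\ell$.

Let $Q_s(t)$ be the probability that a binomial variable with parameters $k=\lceil16Bs\rceil$ and $J_s(t)$ exceeds $k/2$. This is a polynomial in $t$ of degree at most $CB\ell$. By Hoeffding's inequality, $Q_s\ge1-e^{-2Bs}$ for $|t|\le s/2$, and $Q_s\le e^{-2Bs}$ for $s\le|t|\le\ell$.

Take $Q=\prod_sQ_s$, so that $0\le Q\le1$ on $[-\ell,\ell]$. If $w\le|t|\le\ell$, the factor with $s\le|t|<2s$ gives $Q(t)\le e^{-B|t|}$. If $|t|\le1/2$, then $Q(t)\ge1-\sum_se^{-2Bs}\ge1/2$. \hfill$\square$

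\medskip
Let $\mu(\mathrm dy)=e^{-y}\mathrm dy$ on $[0,\infty)$. The following lemma says that a small change of $\mu$ that preserves the expected moments is almost invisible in the sample moments, even if the complete sample would reveal it.

\begin{lemma}\label{lem4}
Let $q_1,\dots,q_d$ be distinct nonzero real numbers, $M=d+\max_j|q_j|$ and $H\ge2$. Let $y_1\ge2$ be an integer with $me^{-y_1}\ge H$. Suppose that $f$ vanishes outside $[1,y_1]$, that $|f|\le1/H$, and that
\begin{equation}\label{orth}
\int f\d\mu=0,\qquad\int e^{q_jy}f(y)\,\mu(\mathrm dy)=0,\quad j=1,\dots,d .
\end{equation}
Consider the statistic $\big(\sum_ie^{q_1Y_i},\dots,\sum_ie^{q_dY_i},\max_iY_i\big)$ of an i.i.d.\ sample $Y_1,\dots,Y_m$. The total variation distance between its laws under $\mu$ and under $(1+f)\mu$ is at most $C_*M^5H^{-1/8}$, where $C_*$ is absolute.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem4}.} All constants in this proof are absolute. We may assume that $M^5H^{-1/8}$ is smaller than any given constant. Put $\sigma=H^{-1/4}$ and $R=H^{1/8}$.

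\emph{Step 1: a basis.} Equip the span of $e^{q_1y},\dots,e^{q_dy}$ with the norm $\|g\|^2=m\int_1^{y_1}g^2\d\mu$. Differentiation is a bijection of this space. Choose a basis $\varphi=(\varphi_1,\dots,\varphi_d)^\top$ such that $\varphi_1',\dots,\varphi_d'$ are orthonormal. The vector of the $d$ sums may be replaced by $T=\sum_i\varphi(Y_i)$.

By (\ref{markov}), on every unit interval we have $\max|g'|\le CM^2\max|g|$, and hence $\max g^2\le CM^2\int g^2\d y$. Applying this to the unit intervals that make up $[1,y_1]$, we get $\|g'\|\le CM^3\|g\|$ and
\begin{equation}\label{nik}
|\varphi'(y)|^2\le CM^2/H,\qquad1\le y\le y_1 .
\end{equation}
Thus $\varphi''=\mathbf D\varphi'$ for a matrix $\mathbf D$ with $\|\mathbf D\|+1\le M_1:=CM^3$. Since $\varphi'(y+x)=e^{x\mathbf D}\varphi'(y)$, it follows that, for all real $x$,
\begin{equation}\label{lin}
\Big|\frac{\partial}{\partial x}\varphi(y+\tanh x)-\varphi'(y)\Big|\le(e^{M_1|x|}-1)\,|\varphi'(y)| .
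\end{equation}

\emph{Step 2: a coupling.} We generate i.i.d.\ pairs $(Y_i,Y_i')$, each of one of three types.
\begin{enumerate}
\item[(a)] With probability $\mu([1,y_1])/6$, draw $W_i$ from $\mu$ conditioned on $[1,y_1]$ and an independent standard normal $\zeta_i$. Put $Y_i=Y_i'=W_i+\tanh(\sigma\zeta_i)$. The resulting subprobability law is supported on $[0,y_1+1]$ and is at most $(e/6)\mu\le\mu/2$.
\item[(b)] With probability $\int f_+\d\mu=\int f_-\d\mu$, draw $Y_i$ from the normalized measure $f_-\mu$ and $Y_i'$ from the normalized measure $f_+\mu$.
\item[(c)] Otherwise draw $Y_i=Y_i'$ from the remaining part of $\mu$, which is nonnegative because $f_-\le1/2$.
\end{enumerate}
Then $Y_i$ has law $\mu$ and $Y_i'$ has law $(1+f)\mu$. Let $\mathcal G$ be generated by the types, the $W_i$, and the pairs of types (b) and (c).

The difference $\Delta=\sum_i(\varphi(Y_i')-\varphi(Y_i))$ is $\mathcal G$-measurable, and its terms are centred by (\ref{orth}). Integration by parts gives $\int_1^{y_1}u^2\d\mu\le4\int_1^{y_1}u'^2\d\mu$ whenever $u(1)=0$. Hence
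\begin{equation}\label{Delta}
\E|\Delta|^2\le2m\int|\varphi-\varphi(1)|^2|f|\d\mu\le8d/H .
\end{equation}
Except on an event of probability $e^{-H/e}$, some $Y_i$ exceeds $y_1+1$. The two maxima then coincide and are determined by $\mathcal G$.

Let $J$ be the matrix with columns $\varphi'(W_i)$, where $i$ runs over the indices of type (a), and put $\Gamma=JJ^\top$. Then $\E\Gamma=I/6$. By (\ref{nik}), the expected squared Frobenius norm of $\Gamma-I/6$ is at most $m\int_1^{y_1}|\varphi'|^4\d\mu\le CM^3/H$. So
\begin{equation}\label{Gam}
I/12\le\Gamma\le I/4
\end{equation}
except on an event of probability $CM^3/H$. From now on we work outside both exceptional events, which belong to $\mathcal G$.

\emph{Step 3: linearization.} The matrix $O=J^\top\Gamma^{-1/2}$ has orthonormal columns. Decompose the Gaussian vector $\zeta=(\zeta_i)$ as $O\xi+\zeta^\perp$, where $\xi=O^\top\zeta$. Given $\mathcal G$, the vector $\xi$ is standard normal in $\mathbb R^d$ and independent of $\zeta^\perp$. Given $\mathcal G$ and $\zeta^\perp$, write $\Psi(\xi)=\sigma^{-1}\Gamma^{-1/2}T$. The same transformation of $T+\Delta$ gives $\Psi(\xi)+\tau$, where $\tau=\sigma^{-1}\Gamma^{-1/2}\Delta$ is fixed.

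We have $\Gamma^{-1/2}JO=I$, and $|\zeta_i|\le|\zeta_i^\perp|+R$ when $|\xi|\le R$. By (\ref{lin}) and (\ref{Gam}), the Jacobian matrix of $\Psi$ therefore satisfies
$$\sup_{|\xi|\le R}\|\Psi'(\xi)-I\|\le\eta,\qquad\eta^2:=12\sum_i\big(e^{M_1\sigma(|\zeta_i^\perp|+R)}-1\big)^2|\varphi'(W_i)|^2 .$$
Each $\zeta_i^\perp$ is centred normal with variance at most one. Also $M_1\sigma R\le1$ and $\sum_i|\varphi'(W_i)|^2\le d/4$. Thus
\begin{equation}\label{eta}
\E(\eta\mid\mathcal G)\le CM_1\sigma R\sqrt d .
\end{equation}

\emph{Step 4: the shift.} We claim that the conditional distance between the laws of $\Psi(\xi)$ and $\Psi(\xi)+\tau$ is at most
\begin{equation}\label{cond}
4d/R^2+2R|\tau|+2d\eta .
\end{equation}
This is trivial unless $\eta\le1/2$ and $|\tau|\le R/4$. In that case $\Psi$ is injective on the ball $|\xi|\le R$. The part of the law of $\Psi(\xi)$ that comes from this ball has a density $p$ with $p(\Psi(\xi))=\phi(\xi)/|\det\Psi'(\xi)|$, where $\phi$ is the standard normal density. For $|\xi|\le R/2$, the contraction principle gives $\xi'$ with $\Psi(\xi')=\Psi(\xi)-\tau$ and $|\xi'-\xi|\le2|\tau|$. Hence
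$$\frac{p(\Psi(\xi)-\tau)}{p(\Psi(\xi))}\ge e^{-2R|\tau|}\Big(\frac{1-\eta}{1+\eta}\Big)^d\ge1-2R|\tau|-2d\eta .$$
Together with $\P(|\xi|>R/2)\le4d/R^2$, this bounds the overlap of the two laws from below and proves (\ref{cond}).

Average (\ref{cond}), using (\ref{Delta})--(\ref{eta}), and add the exceptional probabilities. The distance in the lemma is at most
$$e^{-H/e}+CM^3/H+4d/R^2+CR\sigma^{-1}\sqrt{d/H}+Cd^{3/2}M_1\sigma R\le C_*M^5H^{-1/8}.\eqno\square$$

\medskip
We now turn Lemma \ref{lem4} into a statistical bound. Zero and repeated orders carry no information, so we assume that the $p_j$ are distinct and nonzero. For $\alpha\in I_0:=[\alpha_1,(\alpha_1+\alpha_2)/2]$ put $q_j=p_j/\alpha$. Let $H=(C\Lambda)^{48}$, with $C$ so large that $nC_*M^5H^{-1/8}\le1/4$. We call $f$ \emph{admissible} if $f=0$, or if $f$ satisfies the hypotheses of Lemma \ref{lem4} with these $q_j$ and $H$, with $m=N/n$, and with some $y_1$.

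\begin{lemma}\label{lem5}
There is $c_0\in(0,1/2)$ such that the following holds for large $N$. Let $\alpha\in I_0$, $0<\theta\le c_0/\ln N$ and $0\le y_0\le\ln N$. Suppose that
$$k(y):=e^{-\theta(y-y_0)}-1=f(y)+u(y)+v(y),\qquad y\ge0,$$
where $f$ is admissible and
\begin{equation}\label{budget}
|u(y)|\le c_0e^{-\beta y}\,1\{y\le\ln N\},\qquad N\int v^2\d\mu\le c_0 .
\end{equation}
Then $\sup_{F\in\mathcal H}\P_F(|\hat\gamma-\gamma|>c\theta)\ge1/4$ for every function $\hat\gamma$ of the block summary.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem5}.} Put $X=e^{Y/\alpha}$. If $Y$ has law $\mu$, then $X$ is Pareto with index $\alpha$, and its law belongs to $\mathcal H$.

The function $1+f+v=e^{-\theta(y-y_0)}-u$ is positive. Let $\mu_1=(1+f+v)\mu/(1+\bar v)$, where $\bar v=\int v\d\mu=O(N^{-1/2})$. This is a probability measure, and
$$|\mu_1((y,\infty))-Ae^{-(1+\theta)y}|\le2c_0e^{-(1+\beta)y}1\{y\le\ln N\},\qquad A=\frac{e^{\theta y_0}}{(1+\theta)(1+\bar v)} .$$
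Since $\theta\ln N\le c_0$, for small $c_0$ the law of $X$ under $\mu_1$ belongs to $\mathcal H$ and has index $\alpha(1+\theta)$.

The $\chi^2$-divergence of $\mu_1$ from $(1+f)\mu$ is at most $(1+\bar v)^{-2}\int v^2(1+f)^{-1}\d\mu\le Cc_0/N$. For small $c_0$, the corresponding samples of size $N$ are therefore within $1/4$ in total variation. By Lemma \ref{lem4}, applied to each of the $n$ independent blocks, the block summaries under $(1+f)\mu$ and under $\mu$ are also within $1/4$. So the summaries under $\mu$ and $\mu_1$ are within $1/2$, while the two values of $\gamma$ differ by at least $\theta/(2\alpha_2)$. The two-point argument completes the proof. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm2}.} Put $y_*=\ln N/(1+2\beta)$ and $a=\min(\beta,1/4)$, and define
$$b(y)=c_0r_Ne^{a|y-y_*|}.$$
We have $r_N=e^{-\beta y_*}$ and $Nr_N^2e^{-y_*}=1$. Hence, whenever $|e(y)|\le b(y)$ for all $y\ge0$, the functions
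\begin{equation}\label{split}
u=e\,1_{[0,y_*)},\qquad v=e\,1_{[y_*,\infty)}
\end{equation}
satisfy (\ref{budget}). Note also that $|k(y)|\le2\theta|y-y_0|$ in Lemma \ref{lem5}. Taking $y_0=y_*$, $f=0$, $e=k$ and $\theta=cr_N$, we recover the bound of \cite{HW}:
\begin{equation}\label{HW}
\sup_{F\in\mathcal H}\P_F(|\hat\gamma-\gamma|>cr_N)\ge1/4\qquad\text{for every block summary.}
\end{equation}

\emph{Part (i).} The function $\ln\coth|x|$ is integrable on $\mathbb R$. Averaging over $I_0$ therefore gives an $\alpha\in I_0$ for which, with $q_0=0$,
$$\Pi:=\prod_{j=0}^d\coth\frac{|1-q_j|}2\le e^{Cd}.$$
For $q\ne1$ define
$$(\mathcal A_qg)(y)=\frac{g(y)-e^{1-q}g(y-1)}{1-e^{1-q}} .$$
This operator has norm $\coth(|1-q|/2)$ on bounded functions, and it fixes constants. For bounded $g$ with compact support in $[0,\infty)$, a change of variable gives $\int e^{qy}(\mathcal A_qg)(y)\,\mu(\mathrm dy)=0$. Also $\mathcal A_qe^{-\theta y}=\lambda_qe^{-\theta y}$, where $|\lambda_q-1|\le2\theta\coth(|1-q|/2)$.

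The operators commute. Let $\mathcal A=\prod_{j=0}^d\mathcal A_{q_j}$ and $\lambda=\prod_{j=0}^d\lambda_{q_j}$. If $(d+1)\theta\Pi$ is small, then $|\lambda^{-1}-1|\le C(d+1)\theta\Pi$.

Put $y_0=0$ and $y_1=\lfloor\ln(m/H)\rfloor$. If $y_1<2d+4$, then $e^{Cd}\Lambda^C\ge N$, and (i) follows from (\ref{HW}). Otherwise set
\begin{equation}\label{fdiff}
f=\mathcal A\big[(\lambda^{-1}e^{-\theta y}-1)\,1_{[1,\,y_1-d-1]}\big].
\end{equation}
This function vanishes outside $[1,y_1]$, satisfies (\ref{orth}), and equals $k$ on $[d+2,y_1-d-1]$. Moreover $|f|\le\varepsilon:=e^{Cd}\theta\ln N$. Let $u$ be the restriction of $k-f$ to $[0,d+2)$, and let $v$ be its restriction to $(y_1-d-1,\infty)$. Since $|k(y)|\le\theta y$,
$$|u|\le2\varepsilon,\qquad N\int v^2\d\mu\le C\varepsilon^2Ne^{d-y_1}\le C\varepsilon^2e^dnH .$$
Take $\theta=e^{-C'd}\Lambda^{-C'}/\ln N$ with $C'$ large. Then $(d+1)\theta\Pi$ is small, $\varepsilon\le1/H$, and (\ref{budget}) holds. Lemma \ref{lem5} gives (i).

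\emph{Part (ii).} Take any $\alpha\in I_0$. Put $y_0=y_*$, $L=\frac12\min(y_*,\ln N-y_*)$ and $I_*=[y_*-L,y_*+L]$. Let $w$ be given by Lemma \ref{lem2} for sums with $d+1$ terms. Since $L$ is proportional to $\ln N$,
$$c\,e^{-Cd/\ln N}\ln N\le w\le L .$$
Put $\theta=c_1r_Ne^{aw/4}$, where $c_1$ is a small constant. As $r_N\le e^{-2\beta L}$, we have $\theta\le c_0/\ln N$ for large $N$.

Let $g$ belong to the span $\mathcal E$ of $1,e^{q_1y},\dots,e^{q_dy}$. Then $t\mapsto g(y_*+t)e^{-t}$ is an exponential sum with $d+1$ terms. For small $c_1$, Lemma \ref{lem2} gives
$$\Big|\int_{I_*}gk\d\mu\Big|\le2\theta\int_{I_*}|y-y_*|\,|g|\d\mu\le\int_{I_*}|g|\,b\d\mu .$$
By the Hahn--Banach theorem in $L^1(I_*,b\mu)$, there is a function $e$ on $I_*$ with $|e|\le b$ and $\int_{I_*}ge\d\mu=\int_{I_*}gk\d\mu$ for all $g\in\mathcal E$. Extend it by putting $e=k$ outside $I_*$. There $w\le|y-y_*|$, so $|k|\le b$ for small $c_1$. Thus $|e|\le b$ everywhere, and we define $u$ and $v$ by (\ref{split}).

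The function $f=k-e$ vanishes outside $I_*$ and satisfies (\ref{orth}). With $y_1=\lceil y_*+L\rceil$ we have
$$|f|\le2c_0r_Ne^{aL}\le e^{-\beta L},\qquad me^{-y_1}\ge e^{L-1}/n .$$
Hence $f$ is admissible if $\Lambda\le N^c$ with $c$ small. Lemma \ref{lem5} gives (ii).

\emph{Part (iii).} Adding the missing orders at most doubles $\Lambda$, so we may assume that $p_j=j$. Fix a noninteger $\alpha\in I_0$ and put $s=\lceil\alpha\rceil$. Let $y_0=0$, $y_1=\lfloor\ln(m/H)\rfloor$ and $y_2=y_1-C_2\ln\Lambda$, with $C_2$ large. If $y_2<2s+2$, then $\Lambda^C\ge N$, and (iii) follows from (\ref{HW}).

Otherwise apply the construction (\ref{fdiff}) to the orders $0,\dots,s-1$ only, with $y_2$ in place of $y_1$. It gives a function $f_1$ that vanishes outside $[1,y_2]$, equals $k$ on $[s+1,y_2-s]$, and satisfies $|f_1|\le\varepsilon:=C\theta\ln N$. This function is $\mu$-orthogonal to all polynomials in $x=e^{y/\alpha}$ of degree less than $s$.

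Put $x_i=e^{y_i/\alpha}$ for $i=1,2$. Let $g$ be a polynomial in $x$ of degree at most $d$ with $\max_{[0,x_1]}|g|=1$. By Markov's inequality, $g$ differs on $[0,x_1]$ from its Taylor polynomial of degree $s-1$ at zero by at most $(2d^2x/x_1)^s$. As $s>\alpha$, we obtain
$$\Big|\int gf_1\d\mu\Big|\le C\varepsilon\,d^{2s}(x_2/x_1)^{s-\alpha}e^{-y_1}.$$
Markov's inequality also shows that $|g|\ge1/2$ on a subinterval of $[0,x_1]$ of length $x_1/(4d^2)$. For large $C_2$, at least half of this subinterval lies in $[x_2,x_1]$, so that $\int_{y_2}^{y_1}|g|\d\mu\ge cd^{-2}e^{-y_1}$. Increasing $C_2$ if necessary, we get
$$\Big|\int gf_1\d\mu\Big|\le\varepsilon\int_{y_2}^{y_1}|g|\d\mu .$$
By the Hahn--Banach theorem there is $f_2$ supported on $[y_2,y_1]$, with $|f_2|\le\varepsilon$, such that $f=f_1-f_2$ satisfies (\ref{orth}). Let $u$ and $v$ be the restrictions of $k-f$ to $[0,s+1)$ and to $(y_2-s,\infty)$. Then $|u|\le C\varepsilon$ and $N\int v^2\d\mu\le C\varepsilon^2nH\Lambda^{C_2}$. Lemma \ref{lem5} applies with $\theta=\Lambda^{-C'}/\ln N$ and $C'$ large. This completes the proof of Theorem \ref{thm2}. \hfill$\square$

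\bigskip
\noindent{\it Proof of Theorem \ref{thm1}.} \emph{Lower bounds.} Here constants may also depend on $P$. Apply Theorem \ref{thm2} with $n=1$, so that $\Lambda\le1+d+P$. Its part (i) gives $\delta(N,d)\ge e^{-Cd}/\ln N$. This is the lower bound in (i), and for $d\ge\ln\ln N$ it implies $\delta(N,d)\ge e^{-C_1d}$.

Write $x=d/\ln N$ and $x_0=\kappa/(2C_1)$, and let $C\ge(\ln2)/x_0$. For $x\le x_0$, concavity gives $\kappa(1-e^{-Cx})\ge C_1x$, which proves the lower bound in (ii). For $x\ge x_0$ and $\Lambda\le N^c$, Theorem \ref{thm2}(ii) gives $\delta(N,d)\ge cr_N\exp\{ce^{-C_3x}\ln N\}$ for some $C_3$. This suffices, because $ce^{-C_3x}\ge\kappa e^{-Cx}$ on $[x_0,\infty)$ if $C$ is large. If $\Lambda>N^c$, the asserted bound is of order $r_N$ and follows from (\ref{HW}).

\emph{Upper bounds.} All $O_{\P}$ terms below are uniform in $F\in\mathcal H$ and in $d$. Estimates of $\alpha$ are projected onto $[\alpha_1,\alpha_2]$, so that their reciprocals estimate $\gamma$ at the same rate.

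\emph{One moment.} Let $p=2\alpha_2$. By (\ref{hall}), $\ln\max_iX_i=\gamma\ln N+O_{\P}(1)$ and $\E X_1^p1\{X_1\le x\}\le Cx^{p-\alpha}$. Truncation at a large multiple of $N^\gamma$ gives $T_p=O_{\P}(N^{p\gamma})$, while $T_p\ge\max_iX_i^p$. Hence $\ln T_p/(p\ln N)=\gamma+O_{\P}(1/\ln N)$, which proves (i).

For (ii) we use the orders $h,\dots,dh$. We may assume $d\le\ln^2N$, since at $d=\lfloor\ln^2N\rfloor$ the asserted bound is already $O(r_N)$. Put $\pi_\alpha(z)=(1+hz)^{-\alpha/h}$. Condition (\ref{hall}) becomes
\begin{equation}\label{hallZ}
|\P(Z_1>z)-A\pi_\alpha(z)|\le D\pi_{\alpha(1+\beta)}(z),\qquad z\ge0 .
\end{equation}

\emph{The estimator (\ref{simple}).} Let $k=\min(d,\lfloor\frac14\log_2N\rfloor)$. A beta integral gives, for $j\le2k$,
$$\nu_j(\alpha):=\int_0^\infty jz^{j-1}\pi_\alpha(z)\d z=\frac{j!}{(\alpha-h)(\alpha-2h)\cdots(\alpha-jh)} .$$
For $j\le k$ it follows that $\nu_j(\alpha(1+\beta))\le(1+\beta)^{-j}\nu_j(\alpha)$ and $\nu_{2j}(\alpha)\le C4^j\nu_j^2(\alpha)$; the second bound uses $k^2h\to0$. By (\ref{hallZ}) and Chebyshev's inequality, for $j=k-1$ and $j=k$,
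$$\frac1N\sum_iZ_i^j=A\nu_j(\alpha)\Big(1+O_{\P}\big((1+\beta)^{-k}+2^kN^{-1/2}\big)\Big).$$
Since $k\nu_{k-1}(\alpha)/\nu_k(\alpha)=\alpha-kh$, we conclude that
\begin{equation}\label{pilot}
\tilde\alpha_k-\alpha=O_{\P}\big(e^{-c\min(d,\ln N)}\big).
\end{equation}
For every fixed $K$, this proves the upper bound in (ii) in the range $d\le K\ln N$, with a constant $c$ that depends on $K$.

\emph{The refined estimator.} Let $d\ge K\ln N$, where $K$ is a large constant. Put $\ell=2\alpha_1^{-1}\ln N$ and $B=\alpha_2(1+\beta)+1$. We have $\pi_s(z)=e^{-sz}(1+o(1))$ uniformly in $z\in[0,\ell]$ and $0<s\le B$. In particular, $\max_iZ_i\le\ell$ with probability tending to one.

For small $c_2$ and large $K$, Lemma \ref{lem3} with
$$w=\max\{1,\ \ell\exp(1-c_2d/\ln N)\}$$
gives a polynomial $Q$ of degree at most $d-2$. Increasing $K$, we may also assume that
\begin{equation}\label{wbound}
3Bw\le3B+\kappa\,e^{-c_2d/(2\ln N)}\ln N .
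\end{equation}

Let $z_0$ be the integer nearest to $\ln N/((1+2\beta)\tilde\alpha_k)$. For $j=0,1$ define
$$g_j(z)=\int_0^z(x-z_0)^jQ(x-z_0)\d x,\qquad I_j(s)=\int_0^\ell(x-z_0)^jQ(x-z_0)\pi_s(x)\d x .$$
The $g_j$ are polynomials of degree at most $d$, so their sample means $\bar g_j=N^{-1}\sum_ig_j(Z_i)$ are functions of $T_h,\dots,T_{dh}$. Put $\Phi=I_1/I_0$ and
\begin{equation}\label{refined}
\hat\alpha=\mathop{\mathrm{arg\,min}}_{s\in[\alpha_1,\alpha_2]}\big|\Phi(s)-\bar g_1/\bar g_0\big| .
\end{equation}

By (\ref{pilot}), with probability tending to one $z_0$ is one of the at most three integers within distance one of $\ln N/((1+2\beta)\alpha)$. It is therefore enough to analyse (\ref{refined}) for each such nonrandom $z_0$. Then both $e^{-\alpha\beta z_0}$ and $(Ne^{-\alpha z_0})^{-1/2}$ are of order $r_N$.

The bounds on $Q$ give, for $s\in[\alpha_1,\alpha_2]$ and $z\in[0,\ell]$,
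\begin{equation}\label{Ibounds}
I_0(s)\ge ce^{-sz_0},\qquad|I_j(s)|\le Ce^{Bw}e^{-sz_0},\qquad|g_j(z)|\le Ce^{Bw}\min\{1,e^{(B-1)(z-z_0)}\}.
\end{equation}
We have $\E g_j(Z_1\wedge\ell)=\int_0^\ell g_j'(x)\P(Z_1>x)\d x$. Hence (\ref{hallZ}) and the bounds on $Q$ and $g_j$ yield
$$|\E g_j(Z_1\wedge\ell)-AI_j(\alpha)|\le Ce^{Bw}e^{-\alpha(1+\beta)z_0},\qquad\E g_j^2(Z_1\wedge\ell)\le Ce^{2Bw}e^{-\alpha z_0}.$$
By Chebyshev's inequality, $\bar g_j=AI_j(\alpha)+e^{-\alpha z_0}O_{\P}(e^{Bw}r_N)$. Since $e^{Bw}r_N\to0$ by (\ref{wbound}), it follows from (\ref{Ibounds}) that
$$\bar g_1/\bar g_0=\Phi(\alpha)+O_{\P}(e^{2Bw}r_N).$$

It remains to invert $\Phi$. Let $V$ have density proportional to $Q(x-z_0)\pi_s(x)$ on $[0,\ell]$. Differentiation gives
$$-\Phi'(s)=\mathrm{Cov}\big(V,\,h^{-1}\ln(1+hV)\big)\ge\tfrac12\mathrm{Var}(V),$$
because $h^{-1}\ln(1+hx)$ has derivative at least $1/2$ on $[0,\ell]$. By (\ref{Ibounds}), the density of $V$ is at least $ce^{-Bw}$ on $[z_0-\frac12,z_0+\frac12]$. Thus $-\Phi'(s)\ge ce^{-Bw}$ on $[\alpha_1,\alpha_2]$, and
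$$\hat\alpha-\alpha=O_{\P}(e^{3Bw}r_N).$$
In view of (\ref{wbound}), this is the upper bound in (ii) for $d\ge K\ln N$. Theorem \ref{thm1} is proved. \hfill$\square$

\end{document}
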